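# The Cost of a Switch: Sharp Size Bounds for Gaussian Quasi-Interpolation of Piecewise Constant Optimal Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how far mesh refinement can shrink the Gaussian control parameterization of QuITO v.2 when the optimal control is scalar and piecewise constant. The parameterization uses an approximate partition of unity and coefficients in the admissible interval. We keep both requirements and leave the centers, widths and positive weights free. Suppose that the partition of unity is accurate to $\varepsilon$, that the control is accurate to $\varepsilon$ outside $\delta$-neighborhoods of its switches, and that $\log(1/\varepsilon)$ and $\log(1/\delta)$ are comparable. The least number of Gaussians is then $(\Omega/2\pi+o(1))\log(1/\varepsilon)\log(1/\delta)$. Each one-sided value of the control at a switch contributes $4/\pi$ to $\Omega$ if it is interior, and
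$$\omega_*=\min_{0<\phi<\pi/2}\frac{1+\sec\phi}{\phi}=2.8507\ldots$$
if it is saturated. The same constant governs Gaussian mixtures: $(\omega_*/2\pi+o(1))\log^2(1/\varepsilon)$ components are necessary and sufficient to approximate a uniform density within $\varepsilon$ in $L^1$.

## 1. Introduction

A direct method in optimal control restricts the control to a finitely parameterized family and solves the resulting nonlinear program. High accuracy requires many parameters near the instants where the optimal control is irregular, and mesh refinement aims to place them economically. We ask how economical any refinement rule can be.

The method QuITO v.2 of Ganguly, D'Silva and Chatterjee [1] parameterizes the control by a Gaussian quasi-interpolant in the sense of Maz'ya and Schmidt [2]. Weighted Gaussians form an approximate partition of unity, and the control constraint is imposed on their coefficients. Uniform error guarantees are given in [1] for Lipschitz controls on uniform grids. For bang-bang and bang-singular controls, wavelets locate the switches and the grid is refined around them. The gain from this refinement is demonstrated numerically.

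Approximation theory suggests what the limit should look like. By Zolotarev's classical result, rational functions approximate a step to accuracy $\varepsilon$ outside a window of width $\delta$ with degree of order $\log(1/\varepsilon)\log(1/\delta)$. Newman [3] found the corresponding rate at a kink; see [4] for an account. For Gaussians with free centers and widths, Hangelbroek and Ron [5] proved algebraic rates on smoothness classes.

The closest work is the recent preprint [6], which determines the sharp rate of uniform Gaussian approximation for piecewise analytic functions. That result allows signed amplitudes, and uniform approximation requires a continuous target. For nonnegative amplitudes, [7] studies mixtures with a common width, and [8] gives rates for location-scale mixtures. We are not aware of an earlier sharp constant for a jump under sign constraints.

### Our contributions

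**A. (The exact limit of refinement.)** For scalar piecewise constant controls, with $\log(1/\delta)$ comparable to $\log(1/\varepsilon)$, Theorem 4.1 gives the least size of a quasi-interpolant with admissible coefficients up to a factor $1+o(1)$. The lower bound covers all centers, widths and positive weights.

**B. (The price of constraining the coefficients.)** In this regime, a bang-bang control needs $\pi\omega_*/4\approx2.239$ times as many Gaussians as it would if the coefficient bounds were relaxed by any fixed amount. The relaxed approximants can still respect the original control constraint up to $\varepsilon$.

**C. (Gaussian mixtures.)** Theorem 4.6 gives the asymptotically exact number of components needed to approximate a uniform density in $L^1$.

The lower bounds use de la Vallée Poussin's idea of comparing with an approximant whose error oscillates. Sign changes are counted as in Kalai, Moitra and Valiant [9], by inserting Gaussians in order of decreasing width. Their count charges two sign changes to every term, which is too much here. We use positivity to find regions where the terms of the comparison function can be inserted at no charge.

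### Organization

The problem is formulated in §2, and §3 collects the tools. The theorems and proofs are in §4. They are applied to the benchmarks of [1] in §5.

### Notation

The Gaussian with center $g$ and width $\sigma$ is $\psi_{g,\sigma}(x)=e^{-(x-g)^2/\sigma^2}$, and $\gamma_s=\psi_{0,s}/(\sqrt\pi s)$. A *mixture* is a finite sum of Gaussians with nonnegative coefficients. The *logarithmic measure* is $ds/s$. We put $L=\log(1/\varepsilon)$, $D=\log(1/\delta)$ and $\Lambda(\theta)=\frac12(\sec2\theta-1)$, so that
$$\omega_*=\min_{0<\theta<\pi/4}\frac{1+\Lambda(\theta)}{\theta}.\tag{1.1}$$
Asymptotic notation refers to $L\to\infty$. Constants may depend on fixed parameters, but never on the approximant.

## 2. Problem statement

Let $T>0$ and $\mathbb U=[U_{\min},U_{\max}]$, and let $u^*:[0,T]\to\mathbb U$ be an optimal control. Only its shape matters below. We assume that it is piecewise constant, with switches $0<\tau_1<\dots<\tau_m<T$ and $m\ge1$. Among the $2m$ one-sided values of $u^*$ at the switches, let $n_{\rm sat}$ be endpoints of $\mathbb U$ and let $n_{\rm int}$ be interior points.

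**Definition 2.1.** An *$(\varepsilon,\delta)$-approximant of size $N$* is a sum
$$\bar u=\sum_{i=1}^N\bar u_i\,a_i\,\psi_{g_i,\sigma_i},\qquad g_i\in\mathbb R,\quad a_i,\sigma_i>0,$$
with the following properties.

- (a) Every coefficient $\bar u_i$ lies in $\mathbb U$.
- (b) The sum $\Pi=\sum_ia_i\psi_{g_i,\sigma_i}$ satisfies $|\Pi-1|\le\varepsilon$ on $[0,T]$.
- (c) We have $|\bar u-u^*|\le\varepsilon$ at all points of $[0,T]$ at distance at least $\delta$ from the switches.

The least possible size is denoted by $N(\varepsilon,\delta)$.

**Remark 2.2.** This is the parameterization of [1, §4.1], with untruncated Gaussians and no restriction on the grid. Property (a) is the control constraint of the nonlinear program there, and (b) is its approximate partition of unity.

An affine change of the control variable changes $\varepsilon$ by at most a constant factor, by (b). In the proofs we therefore take $\mathbb U=[0,1]$. An approximant is then a pair of mixtures $f=\bar u$ and $f^c=\Pi-\bar u$ on a common set of Gaussians.

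When a single switch is under discussion, we place it at $0$ and orient time so that its left and right values satisfy $d:=v_+-v_->0$. We fix $\rho>0$ such that the intervals $[\tau_j-2\rho,\tau_j+2\rho]$ are disjoint and contained in $[0,T]$.

## 3. Mathematical background on Gaussian sums

For $0\le s<\sigma$, the *profile at depth $s$* of $\psi=\psi_{g,\sigma}$ is
$$\psi^{[s]}=(1-s^2/\sigma^2)^{-1/2}\,\psi_{g,\sqrt{\sigma^2-s^2}}.$$
For $s>0$ it satisfies $\gamma_s*\psi^{[s]}=\psi$. The inequality $\frac{(y-g)^2}{\sigma^2}\le\frac{(x-g)^2}{\sigma^2-s^2}+\frac{(x-y)^2}{s^2}$ gives the classical Harnack bound
$$\psi^{[s]}(x)\le(1-s^2/\sigma^2)^{-1/2}\,e^{(x-y)^2/s^2}\,\psi(y).\tag{3.1}$$

Next, $|\psi(x+iy)|=e^{y^2/\sigma^2}\psi(x)$. Hence a mixture $F$ with all widths at least $w$ and with $F\le3$ on $[-w,w]$ satisfies
$$|F(z)|\le3e\quad(|z|\le w),\qquad|F'(x)|\le6e/w\quad(|x|\le w/2).\tag{3.2}$$

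Finally, for real $t$ and $|\theta|<\pi/4$, completing the square gives
$$-\operatorname{Re}(te^{i\theta}-1)^2=\Lambda(\theta)-(t-t_\theta)^2\cos2\theta,\qquad t_\theta=\frac{\cos\theta}{\cos2\theta}.\tag{3.3}$$

Let $\operatorname{alt}(W)$ be the largest length of an increasing sequence of points at which $W$ is nonzero and alternates in sign. Upper bounds on $\operatorname{alt}$ pass to pointwise limits. We use the variation-diminishing theorem [10]: $\operatorname{alt}(\gamma_s*W)\le\operatorname{alt}(W)$ for bounded piecewise continuous $W$.

Now let $W$ be a constant plus finitely many terms of two kinds:

- *Gaussian terms* $w\psi_{g,\sigma}$, with $w\in\mathbb R$;
- *bumps* $\gamma_\sigma*b$, where $b\ge0$ is continuous on a compact interval and zero elsewhere.

In both cases $\sigma$ is the *depth* of the term. The profile of a bump at depth $s<\sigma$ is $\gamma_{\sqrt{\sigma^2-s^2}}*b$. Let $W^{[s]}$ be the constant plus the profiles of all terms of depth greater than $s$. A Gaussian term is *free* if $w<0$ and $W^{[\sigma]}(g)<0$.

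**Lemma 3.1.** *Suppose that every bump is the only term of its depth $\sigma$, and that $W^{[\sigma]}+b<0$ on the support of $b$. If $n$ Gaussian terms are not free, then $\operatorname{alt}(W)\le2n+1$.*

*Proof.* List the distinct depths as $s_1>\dots>s_p$ and put $s_{p+1}=0$. Then $W^{[s_1]}$ is constant and $W^{[0]}=W$. Moreover, $W^{[s_{j+1}]}$ is a Gaussian convolution of $W^{[s_j]}+\mu_j$. Here $\mu_j$ is either the function $b$ of a bump, or a sum of point masses $\sqrt\pi s_jw$ at the centers of the Gaussian terms of depth $s_j$.

Adding $b$ changes no sign. In the other case, for each center $g$, overwrite $W^{[s_j]}$ on $[g-\eta,g+\eta]$ by the total mass at $g$ divided by $2\eta$. If all terms at $g$ are free, this changes no sign for small $\eta$. Otherwise it increases $\operatorname{alt}$ by at most two. Indeed, an alternating sequence has at most one point in that interval, and deleting this point together with a neighbor leaves an alternating sequence. Convolve, let $\eta\to0$, and induct on $j$. ∎

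The next two lemmas use moment matching, a standard device for mixtures; see [7].

**Lemma 3.2.** *Let finitely many functions $\phi_i$ be holomorphic on $|z|\le R$, real on the real axis, and bounded by $B_i>0$. Let $w_i\ge0$ and $B=\sum w_iB_i$. For every integer $K\ge1$ there are $w_i'\ge0$, at most $K+1$ of them nonzero, such that $\sum w_i'B_i=B$ and*
$$\Big|\sum(w_i-w_i')\phi_i(x)\Big|\le2B(|x|/R)^K\qquad(|x|\le R).$$

*Proof.* Carathéodory's theorem for cones in $\mathbb R^{K+1}$ lets us match $B$ and the first $K$ Taylor coefficients. Apply the Schwarz lemma to the difference. ∎

**Lemma 3.3.** *(a) Let $0\le b\le1$ be supported in an interval of length $O(s\sqrt L)$. Then $\gamma_s*b$ is uniformly within $e^{-3L}$ of a mixture with the same integral, consisting of $O(L)$ Gaussians of width $s$ centered in that interval.*

*(b) Fix $\theta\in(0,\pi/4)$, $\beta\in(0,1)$ and $a>0$. Let $A=\log(R/r)\asymp L$, let $0<|c|=O(\sqrt L)$, and put*
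$$n=\Big\lfloor(1+\beta)\,\frac A{2\pi}\,\frac{aL+c^2\Lambda(\theta)}\theta\Big\rfloor.$$
*There is a quadrature rule with $n$ nodes in $[r,R]$ and positive weights of sum $A$ that evaluates*
$$\int_r^Rq(s)\,\psi_{cs,s}(x)\,\frac{ds}s$$
*with error $o(e^{-aL})$, uniformly in $x\in\mathbb R$. The same rule serves for every $q(s)=q_0+q_1(s/r)^\lambda$ with $|q_0|+|q_1|\le e^{o(L)}$ and $0\le\lambda\le1/A$.*

*Proof.* Let $\mathcal E_\zeta=\{\sin\eta:|\operatorname{Im}\eta|\le\zeta\}$. By Bernstein's theorem [11, Theorem 8.2], a function holomorphic and bounded by $M$ on $\mathcal E_\zeta$ is within $2Me^{-(2n-1)\zeta}/(e^\zeta-1)$ of a polynomial of degree $2n-1$ on $[-1,1]$. The $n$-point Gauss rule of a positive measure $\mu$ on $[-1,1]$ therefore has error at most
$$4\|\mu\|Me^{-(2n-1)\zeta}/(e^\zeta-1).\tag{3.4}$$

For (a), map the interval affinely onto $[-1,1]$ and take $\zeta=1$. The measure $b(y)\,dy/(\sqrt\pi s)$ has mass $O(\sqrt L)$, and $y\mapsto\psi_{y,s}(x)$ is bounded by $e^{O(L)}$ on the ellipse.

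For (b) we use the sine map of Kosloff and Tal-Ezer, as in [12]. Put
$$s=\sqrt{rR}\,e^\xi,\qquad\alpha=\frac\pi{(1+\beta/2)A},\qquad z=\frac{\sin\alpha\xi}{\sin(\alpha A/2)},\qquad\zeta=\alpha\theta.$$
The number $\sin(\alpha A/2)<1$ is fixed and $\zeta\to0$. So for large $L$, the inverse $\xi(z)$ is holomorphic on $\mathcal E_\zeta$, with $|\operatorname{Im}\xi|\le\theta$ and $|\operatorname{Re}\xi|\le A$. By (3.3), the integrand $q(s)e^{-(x/s-c)^2}$ is bounded there by $e^{c^2\Lambda(\theta)+o(L)}$. Apply (3.4) to the image of $ds/s$, noting that
$$2n\zeta\ge\frac{1+\beta}{1+\beta/2}\big(aL+c^2\Lambda(\theta)\big)-o(1).\qquad∎$$

## 4. Main results

### 4.1. The least size of an approximant

**Theorem 4.1.** *Let $u^*$ be as in §2, and let $\varepsilon,\delta\to0$ with $D/L$ in a fixed compact subset of $(0,\infty)$. Then*
$$N(\varepsilon,\delta)=\Big(\frac\Omega{2\pi}+o(1)\Big)\log\frac1\varepsilon\,\log\frac1\delta,\qquad\Omega=\omega_*\,n_{\rm sat}+\frac4\pi\,n_{\rm int}.$$
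*The upper bound is attained by approximants whose values on all of $[0,T]$ lie within $\varepsilon$ of $[\min u^*,\max u^*]$.*

The proof is given in §4.2 and §4.3.

**Remark 4.2.** If $\mathbb U$ is replaced in Definition 2.1(a) by a fixed interval containing it in its interior, every value becomes interior and $\Omega$ drops to $8m/\pi$. This gives contribution B.

**Remark 4.3.** The two constants have the following origin. A mixture that is $\varepsilon$-small on one side of a switch must keep its significant Gaussians about $\sqrt L$ widths away, on the other side. This forces $c^2\approx L$ in Lemma 3.3(b) and leads to (1.1). At an interior value one can take $c^2=o(L)$, which leads to $\inf_\theta1/\theta=4/\pi$.

### 4.2. The lower bound

We may assume that $N\le L^3$. Fix a switch at $0$ and a number $\beta\in(0,1/4)$. Put $c_1=\sqrt{(1-2\beta)L}$ and $J=[\delta L^3,L^{-3}]$.

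Call a Gaussian *local* if $|g|\le\rho$ and $\sigma\le L^{-2}$. Different switches have disjoint sets of local Gaussians. A local Gaussian is *right-outer* if $g\ge\max(\delta,c_1\sigma)$, and *left-outer* if $-g\ge\max(\delta,c_1\sigma)$.

**Localization.** Let $F$ be a mixture of at most $L^3$ terms with $F\le2$ on $[-\rho,\rho]$. Its local terms have coefficients at most $2$. We treat the other terms as follows.

- The terms with $\sigma\le L^{-2}$ and $|g|>\rho$ sum to at most $4e^{-\rho^2L^4/4}$ on $|x|\le\rho/2$, by comparison with their values at $\pm\rho$. Delete them.
- To the terms with $\sigma>L^{-2}$, apply (3.2) and Lemma 3.2 with $R=L^{-2}$ and $K=\lceil L\rceil$.

The result is a mixture $\tilde F$ made of the local terms of $F$ and at most $L+2$ others. For large $L$ it satisfies $|\tilde F-F|\le\varepsilon$ on $|x|\le L^{-3}$.

Both comparison functions below use a lattice of widths $s_n=e^{\xi+n\Delta}$, $n\in\mathbb Z$, where $\Delta=2\pi/\omega$ and $\omega\asymp L$. The shift $\xi\in[0,\Delta)$ is at our disposal.

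**Proposition 4.4.** *Fix $v>0$, and let $D\asymp L$. Let $f$ be a mixture of at most $L^3$ terms such that $f\le2$ on $[-\rho,\rho]$, $f\le2\varepsilon$ on $[-\rho,-\delta]$, and $|f-v|\le2\varepsilon$ on $[\delta,\rho]$. Then $f$ has at least*
$$\big((1-\beta)^2\omega_*-o(1)\big)\frac{LD}{2\pi}$$
*right-outer terms.*

*Proof.* Put $c^2=(1-\beta)L$, $\nu=(1-\beta)\omega_*$ and $\omega=\nu c^2$.

*Step 1: a region where the profiles are small.* Call $s\ge\delta L$ *good* if no width of $\tilde f$ lies in $[s,se^{L^{-10}}]$. The other values $s\ge\delta L$ have logarithmic measure at most $L^{-7}<\Delta$. We can therefore choose $\xi$ so that every $s_n\ge\delta L$ is good. For good $s$ and $|x|\le cs$, inequality (3.1) with $y=-\delta$ gives
$$\tilde f^{[s]}(x)\le L^5e^{(c+1/L)^2}\tilde f(-\delta)=O(L^5e^{-\beta L})<v/2.\tag{4.1}$$

*Step 2: the local terms that are not right-outer.* Delete those with $\sigma<2\delta L$. Their centers are below $2\delta L^{3/2}$, so they sum to $o(\varepsilon)$ on $J$. Among the rest, delete those with $g\le-c_1\sigma$. Their centers lie in $[-\rho,-\delta]$, so their coefficients are at most $2\varepsilon$.

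Each remaining term $w\psi_{g,\sigma}$ has $\sigma\ge2\delta L$ and $|g|<c_1\sigma$. Choose a good $s$ with $L^{-4}\le1-s^2/\sigma^2\le2L^{-4}$. This range has logarithmic measure at least $L^{-4}/2$, so the choices can be made distinct and off the lattice.

Replace the term by the bump $\gamma_s*b$, where $b$ is $w\psi^{[s]}_{g,\sigma}$ restricted to $|x-g|\le\sigma/L$. This changes it by at most $2L^2e^{-L^2/2}$, and $b$ is supported in $|x|\le cs$.

Call the resulting function $\hat f$. Then $\hat f=v+O(L^3\varepsilon)$ on $J$. Also $\hat f^{[s]}\le\tilde f^{[s]}$ for every $s$, and $\hat f^{[s]}+b\le\tilde f^{[s]}$ at the depth of each bump.

*Step 3: an oscillating comparison function.* Put
$$\kappa(y)=e^{-(y-c)^2}-e^{-(y+c)^2},\qquad\hat\kappa(\varpi)=\int_0^\infty\kappa(y)\,y^{i\varpi-1}dy.$$
Then $\hat\kappa(0)\sim\sqrt\pi/c$. Poisson summation in $\log y$ gives, for $x>0$,
$$\Delta\sum_{n\in\mathbb Z}\kappa(x/s_n)=\sum_{l\in\mathbb Z}\hat\kappa(l\omega)\,e^{-il\omega(\log x-\xi)}.\tag{4.2}$$

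Choose $\theta\in(0,\pi/4)$ with $\sin2\theta/\cos^22\theta=\nu$, and put $I=\nu\theta-\Lambda(\theta)$. Since $\nu<\omega_*$, (1.1) gives $I<1$. Rotate the contour to $y=cte^{i\theta}$, $t>0$, where
$$\kappa(y)=e^{-c^2(te^{i\theta}-1)^2}\big(1-e^{-4c^2te^{i\theta}}\big).$$
The last factor has modulus at most $\min(2,4c^2t)$. By (3.3),
$$|\hat\kappa(l\omega)|\le Ce^{-Ic^2-(l-1)\omega\theta}\qquad(l\ge1).$$

For $l=1$ the phase is $c^2\Phi(t)$, with $\Phi(t)=i\nu\log t-(te^{i\theta}-1)^2$. Its real part is a strictly concave quadratic with maximum at $t_\theta$. Our choice of $\theta$ gives $\operatorname{Im}\Phi'(t_\theta)=\nu/t_\theta-2\sin\theta/\cos2\theta=0$. Thus $t_\theta$ is a nondegenerate saddle point, and Laplace's method gives $|\hat\kappa(\omega)|\asymp c^{-1}e^{-Ic^2}$.

Define the mixture
$$H=\frac\Delta{\hat\kappa(0)}\sum_{\delta L\le s_n\le1}\psi_{cs_n,s_n}.$$
On $J$, it differs from (4.2) divided by $\hat\kappa(0)$ by $O(L^2e^{-c^2})$. To see this, write $y=x/s_n$ and consider three ranges.

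- If $s_n<\delta L$, then $y\ge L^2$, and these terms are negligible.
- If $s_n>1$, then $\kappa(y)\le Ccye^{-c^2}$, which sums geometrically.
- In between, each omitted term $e^{-(y+c)^2}$ is at most $e^{-c^2}$.

Since $I<1$, for some real $\vartheta$ we have, uniformly on $J$,
$$H(x)=1+\mathcal A\,[\cos(\omega\log x+\vartheta)+o(1)],\qquad\mathcal A\asymp e^{-Ic^2}.$$

*Step 4: counting.* Let $W=\hat f-\frac v2H-\frac v2$. Since $L^3\varepsilon=o(\mathcal A)$, the function $W$ alternates at the extrema of the cosine in $J$. Hence $\operatorname{alt}(W)\ge(1-o(1))\omega D/\pi$.

By (4.1), every term coming from $H$ is free, and every bump meets the hypothesis of Lemma 3.1. The remaining terms are the right-outer ones and at most $L+2$ others. Lemma 3.1 completes the proof. ∎

For an approximant $(f,f^c)$, put $\tilde\Pi=\tilde f+\tilde f^c$, merging terms with the same Gaussian.

**Proposition 4.5.** *Let $F$ be obtained from $\tilde\Pi$ by deleting terms. Suppose that $|F-1|\le L^4e^{-(1-2\beta)L}$ on $p$ of the two intervals $J$ and $-J$. Then the number of terms of $F$ is at least*
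$$p\,\Big(\frac4\pi(1-4\beta)-o(1)\Big)\frac{LD}{2\pi}.$$

*Proof.* Put $\omega=\frac4\pi(1-4\beta)L$, and fix $\lambda\in(0,1)$ with $\lambda D\le\beta L$.

*Step 1: the comparison series.* This time let $\kappa(y)=e^{-(y-c)^2}+e^{-(y+c)^2}$ and
$$\mathcal K(z)=\int_0^\infty\big(\kappa(y)-\kappa(0)\big)y^{-z-1}dy,\qquad0<\operatorname{Re}z<2.$$
The quantity $\mathcal K(\lambda)/\kappa(0)=\int_0^\infty(e^{-y^2}\cosh2cy-1)y^{-\lambda-1}dy$ is continuous in $c$, is negative at $c=0$, and tends to $+\infty$ with $c$. Fix $c>0$ with $\mathcal K(\lambda)=0$. This $c$ does not depend on $L$.

Expanding the hyperbolic cosine gives
$$\mathcal K(z)=e^{-c^2}\,\Gamma(-z/2)\,Q(z),\qquad Q(z)=\sum_{j\ge0}\frac{(-z/2)_j\,(2c)^{2j}}{(2j)!}.$$
The function $Q$ is entire. The bound $|(a)_j|\le(2|a|)^j+(2j)^j$ shows that $|Q(z)|\le Ce^{C\sqrt{|z|}}$.

Furthermore, $Q(z)$ is the value at $c$ of the even solution of $\varphi''-2y\varphi'+2z\varphi=0$ with $\varphi(0)=1$. Its zeros are eigenvalues of a self-adjoint Dirichlet problem on $[-c,c]$, so they are real. By Hadamard's factorization, $|Q(\lambda+i\varpi)|$ increases with $|\varpi|$. Stirling's formula now gives
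$$|\mathcal K(\lambda+i\varpi)|=e^{-\pi|\varpi|/4+O(\sqrt{|\varpi|})}\qquad(|\varpi|\ge1).$$

Put $\phi_n(x)=\kappa(x/s_n)-\kappa(0)$. Poisson summation yields
$$\Delta\sum_ns_n^\lambda\phi_n(x)=|x|^\lambda\sum_{l\ne0}\mathcal K(\lambda+il\omega)e^{il\omega(\log|x|-\xi)}=\mathcal A|x|^\lambda\,[\cos(\omega\log|x|+\vartheta)+o(1)].\tag{4.3}$$
Here $\mathcal A|x|^\lambda\ge e^{-(1-3\beta)L-o(L)}$ on $\pm J$.

*Step 2: a finite version of the series.* Let $R=L^{-2}$. For $s_n>R$, put $B_n=CR^2/s_n^2$ with $C$ large. Then $|\phi_n(z)|\le B_n$ for $|z|\le R$.

Also $|\phi_n^{[s]}(x)|\le B_n$ for $|x|\le R$ and $s\le R/2$. Indeed, this profile is a smooth function of $(x/s_n,s/s_n)$ that is even in each variable and vanishes at the origin. Moreover, $\sum_{s_n>R}\Delta s_n^\lambda B_n=O(R^\lambda)$.

Truncate the part $s_n>R$ of (4.3) with error at most $\varepsilon$ on $|x|\le R$, and apply Lemma 3.2 to it with $K=\lceil L\rceil$. For $s_n<\delta$, keep only the constant part of $\phi_n$. We obtain
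$$H=\Delta\sum_{\delta\le s_n\le R}s_n^\lambda\big(\psi_{cs_n,s_n}+\psi_{-cs_n,s_n}\big)+H_0,$$
which agrees with (4.3) up to $O(\varepsilon)$ on $\pm J$. Here $H_0$ is a constant plus $O(L)$ Gaussians. Its profiles satisfy $H_0^{[s]}(x)=O(R^\lambda)=o(1)$ for $|x|\le R$ and $s\le R/2$.

*Step 3: the profiles of $\tilde\Pi$ usually stay below $1$.* Let $\delta\le s\le L^{-4}$ and $|x|\le cs$. Let $G$ be the sum of the terms of $\tilde f$ of width at least $Ls$. By (3.1) with $y=x$, followed by (3.2),
$$G^{[s]}(x)\le G(x)+o(1)\le G(-s)+o(1)\le v_-+o(1).$$
Evaluating at $+s$ instead, the corresponding terms of $\tilde f^c$ contribute at most $1-v_++o(1)$.

Let $b_i$ be the value at $0$ of the $i$th term of $\tilde\Pi$, so that $\sum b_i\le3$. Applying (3.1) with $y=0$ to the remaining terms gives
$$\tilde\Pi^{[s]}(x)\le1-d+o(1)+M(s),\qquad M(s)=e^{c^2}\sum_{s<\sigma_i<Ls}\frac{b_i}{\sqrt{1-s^2/\sigma_i^2}}.$$
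We have $\int M(s)\,ds/s\le3e^{c^2}\log(2L)$. Hence the set $\{M>d/2\}$ has logarithmic measure $O(\log L)$. Averaging over $\xi$, choose the lattice so that only $O(L\log L)$ of its points lie in this set.

*Step 4: counting.* Let $W=F-1-H$. By (4.3), $\operatorname{alt}(W)\ge(p-o(1))\omega D/\pi$. If $\delta\le s_n\le L^{-4}$ and $M(s_n)\le d/2$, then
$$W^{[s_n]}(\pm cs_n)\le-d/2+o(1)<0.$$
Thus all but $O(L\log L)$ of the terms coming from $H$ are free. Lemma 3.1 completes the proof. ∎

*Proof of the lower bound in Theorem 4.1.* We count the local Gaussians of each switch.

- If $v_-=0$ and $v_+=1$, apply Proposition 4.4 to $f$ and to $f^c(-\,\cdot\,)$. The two counts add, because no Gaussian is both right-outer and left-outer.
- If both values are interior, apply Proposition 4.5 with $F=\tilde\Pi$ and $p=2$.
- If $v_-=0$ and $v_+<1$, count the right-outer Gaussians by Proposition 4.4. They contribute at most $2L^3e^{-c_1^2}$ to $\tilde\Pi$ on $-J$. Delete them and count the rest by Proposition 4.5 with $p=1$. The case $v_->0$, $v_+=1$ is symmetric.

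Only $O(L)$ terms of $\tilde\Pi$ are not local. Sum over the switches and let $\beta\to0$. ∎

### 4.3. The upper bound

Let $V(x,s)$ be bounded and Lipschitz on $\mathbb R\times[r,R]$. Suppose that it is piecewise smooth and solves $V_s=-\frac s2V_{xx}$ off finitely many disjoint rays $x=\tau+cs$. Since $\partial_s\gamma_s=\frac s2\gamma_s''$, differentiating $\gamma_s*V(\cdot,s)$ in $s$ gives
$$\gamma_r*V(\cdot,r)=\gamma_R*V(\cdot,R)+\sum_{\rm rays}\int_r^Rq(s)\,\psi_{\tau+cs,s}\,\frac{ds}s.\tag{4.4}$$
The density on a ray is $q=s\,(V_x^{\rm left}-V_x^{\rm right})/(2\sqrt\pi)$. We construct functions $V$ whose densities are nonnegative or negligible.

*Proof of the upper bound in Theorem 4.1.* Extend $u^*$ by constants outside $[0,T]$, and put
$$r=\frac\delta L,\qquad R=\frac\rho{2\sqrt L},\qquad c_{\rm big}=\sqrt{L+\sqrt L},\qquad c_{\rm small}=L^{1/4}.$$
At a switch, let $c_+=c_{\rm big}$ if $v_-=0$, and let $c_-=c_{\rm big}$ if $v_+=1$. In the other cases use $c_{\rm small}$. The *wedge* of the switch is $-c_-\le y\le c_+$, where $y=x/s$. Define
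$$E(y)=\int_0^ye^{t^2}dt,\qquad\ell(y)=\frac{E(y)+E(c_-)}{E(c_+)+E(c_-)}.$$
Then $E(x/s)$ solves the equation for $V$, and $E(c)\sim e^{c^2}/(2c)$ as $c\to\infty$. Set $V=u^*$ outside the wedges. Inside a wedge there are two cases.

*Case 1: $v_-=0$.* Put $V=v_+\max(E(y),0)/E(c_+)$. The right ray has a constant positive density of size $O(\sqrt L)$, and the left ray has density zero. The vertical ray $x=0$ has a negative density of size $O(1/E(c_{\rm big}))$. Its contribution to (4.4) is $o(\varepsilon)$, and we discard it.

*Case 2: $v_->0$.* Here $c_+=c_{\rm small}$. Let $\varphi>0$ be the first Dirichlet eigenfunction of
$$(e^{-y^2}\varphi')'=-2\lambda e^{-y^2}\varphi\quad\text{on }(-c_-,c_+),$$
normalized by $\varphi'(-c_-)=\ell'(-c_-)$. Since $e^{-y^2}\varphi'$ decreases while $e^{-y^2}\ell'$ is constant, we have $0\le\varphi\le\ell\le1$.

Test the Rayleigh quotient with the function that equals $1$ on $|y|\le c_{\rm small}-1$ and falls linearly to zero at $\pm c_{\rm small}$. This gives $\lambda=O(e^{-(c_{\rm small}-1)^2})$, so $(R/r)^\lambda=1+o(1)$. Put
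$$V=v_-+d\,\big[\ell(y)-(s/r)^\lambda\varphi(y)\big].$$
This solves the equation, matches $u^*$ on both rays, and satisfies $V\ge v_--o(1)>0$. The left and right densities are
$$\frac d{2\sqrt\pi}\,\ell'(-c_-)\big[(s/r)^\lambda-1\big]\qquad\text{and}\qquad\frac d{2\sqrt\pi}\big[\ell'(c_+)-(s/r)^\lambda\varphi'(c_+)\big].$$
Both are nonnegative. We have $\ell'=O(\sqrt L)$, and integrating the eigenvalue equation from a maximum of $\varphi$ gives $|\varphi'(c_+)|\le2\sqrt\pi\lambda e^{c_+^2}=e^{o(L)}$. So Lemma 3.3(b) applies to both densities.

*Assembly.* In both cases $0\le V\le1$, and $v_-\le V(\cdot,r)\le v_-+d\,\ell$ in the wedge. Apply the mirror image of the construction to $1-u^*$. It produces a function $V^c$ with the same wedges, such that $V^c(\cdot,r)\le1-v_--d\,\ell$. Therefore
$$b=1-V(\cdot,r)-V^c(\cdot,r)$$
is nonnegative. It is supported within $c_{\rm big}r$ of the switches.

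The functions $\gamma_r*V(\cdot,r)$ and $\gamma_r*V^c(\cdot,r)+\gamma_r*b$ sum to $1$. The first takes values in $[\min u^*,\max u^*]$. It differs from $u^*$ by at most $e^{-(L-c_{\rm big})^2}$ at distance at least $\delta$ from the switches.

Expand both functions by (4.4). Restrict $V(\cdot,R)$ and $V^c(\cdot,R)$ to $[-\rho,T+\rho]$, at a cost of $O(e^{-4L})$ on $[0,T]$. By Lemma 3.3(a), their convolutions and $\gamma_r*b$ require $O(L)$ Gaussians.

On each slanted ray, apply Lemma 3.3(b) with $a=1$ and $A=D+O(\log L)$, using the same nodes for $V$ and $V^c$. We obtain mixtures $f,f^c$ on a common set of Gaussians, with all errors $o(\varepsilon)$. The number of nodes on a ray is $(1+\beta+o(1))\frac{LD}{2\pi}$ times
$$\frac{1+\Lambda(\theta)}\theta\quad\text{if }|c|=c_{\rm big},\qquad\frac1\theta\quad\text{if }|c|=c_{\rm small}.$$
There are $n_{\rm sat}$ rays of the first kind and $n_{\rm int}$ of the second. Use the minimizer in (1.1) for the first kind, let $\theta\to\pi/4$ for the second, and let $\beta\to0$. ∎

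### 4.4. Approximation of the uniform density

**Theorem 4.6.** *Let $N_1(\varepsilon)$ be the least number of components of a Gaussian mixture probability density $f$, with arbitrary means and variances, such that $\|f-\mathbf 1_{[0,1]}\|_{L^1(\mathbb R)}\le\varepsilon$. Then*
$$N_1(\varepsilon)=\Big(\frac{\omega_*}{2\pi}+o(1)\Big)\log^2\frac1\varepsilon,\qquad\frac{\omega_*}{2\pi}=0.4537\ldots$$

The required accuracy decreases toward each edge, which produces the tapering familiar from rational approximation [4].

*Proof.* Fix an integer $M\ge3$, and put $r_j=e^{-jL/M}$ for $j\ge1$.

*Lower bound.* We may assume that $f$ has at most $L^2$ components. For $1\le j\le M-2$, consider the mixture
$$f_j(x)=(\gamma_{r_{j+1}/L}*f)(r_jx).$$
The convolution turns an $L^1$ error of $\varepsilon$ into a uniform error of at most $\varepsilon_j=L\varepsilon/r_{j+1}$. It changes $\mathbf 1_{[0,1]}$ by at most $e^{-L^2}$ at distance at least $r_{j+1}$ from the edges.

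Thus Proposition 4.4 applies to $f_j$ with $v=1$, $\rho=1/2$, tolerance $\varepsilon_j$ and $\delta=e^{-L/M}$. Convolution does not move centers, and $\beta$ is arbitrary. Hence $f$ has at least
$$\Big(\frac{\omega_*}{2\pi}-o(1)\Big)\Big(1-\frac{j+1}M\Big)\frac{L^2}M$$
centers in $[r_{j+1},r_j/2]$. Sum over these disjoint intervals and their mirror images at $1$, and let $M\to\infty$.

*Upper bound.* Put $r_0=1/(8\sqrt L)$. For $0\le j\le M$, let $a_j=1-(j-1)/M$, $c_j=\sqrt{a_jL}$, and
$$V_j(x,s)=\min\Big\{1,\frac{\max(E(x'/s),0)}{E(c_j)}\Big\},\qquad x'=\min(x,1-x).$$
Then $V_j\ge V_{j-1}$. Applying (4.4) to $V_j$ on $[r_{j+1},r_j]$ and telescoping gives
$$\gamma_{r_{M+1}}*V_M(\cdot,r_{M+1})=\gamma_{r_0}*V_0(\cdot,r_0)+\sum_{j=1}^M\gamma_{r_j}*(V_j-V_{j-1})(\cdot,r_j)+\text{ray integrals}.$$
The left side is within $O(\sqrt L\,r_{M+1})=o(\varepsilon)$ of $\mathbf 1_{[0,1]}$ in $L^1$. We treat the right side in three parts.

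- The convolutions require $O(L)$ Gaussians by Lemma 3.3(a). Their tails outside $[-1,2]$ are negligible, so the $L^1$ error is $o(\varepsilon)$.
- The vertical rays of $V_j$ contribute $O(r_j/E(c_j))=o(\varepsilon)$ in $L^1$, because $r_je^{-a_jL}\le e^{-(1+1/M)L}$. Discard them.
- Each of the two slanted rays of $V_j$ is approximated uniformly within $e^{-a_jL}$ by at most $(1+\beta)\omega_*a_jL^2/(2\pi M)$ Gaussians, by Lemma 3.3(b). Beyond distance $Lr_j$ from the edge, both the integral and its quadrature have mass $O(e^{-L^2/2})$. The $L^1$ error is therefore $o(\varepsilon)$.

Normalize the resulting mixture to have integral one. Since $\sum_ja_j/M\to1/2$, letting $\beta\to0$ and $M\to\infty$ completes the proof. ∎

## 5. Illustrations and discussion

The table applies Theorem 4.1 to the controls reported in [1, §5]. Its entries are the coefficients of $\log(1/\varepsilon)\log(1/\delta)$.

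| Problem | $\mathbb U$ | Values of $u^*$ | Coefficients in $\mathbb U$ | Relaxed bounds |
|---|---|---|---|---|
| Bang-bang, $m$ switches | $[-1,1]$ | $\pm1$ | $0.907\,m$ | $0.405\,m$ |
| Bressan | $[-1,1]$ | $-1,\ 1/2$ | $0.656$ | $0.405$ |
| Catalyst mixing | $[0,1]$ | $1,\ 0.2271,\ 0$ | $1.313$ | $0.811$ |

The refinement scheme of [1, §4.4] uses two grid spacings, and hence two widths. An elementary argument shows that this keeps it far from the limit.

**Proposition 5.1.** *Let $u^*$ be as in §2, and fix $k\ge1$. There are $c_0,\varepsilon_0>0$ such that every $(\varepsilon,\delta)$-approximant with $\varepsilon\le\varepsilon_0$ and at most $k$ distinct widths has size $N\ge c_0\,\delta^{-1/k}$.*

*Proof.* Work at one switch, with $\varepsilon\le d/4$ and a fixed $M>140/d$. Put $t_j=\delta(M^2N)^j$ for $0\le j\le k$. The $k+1$ intervals $(t_j/(MN),Mt_j)$ are disjoint, so one of them contains no width. Let $t$ be the corresponding $t_j$, and suppose that $Mt\le\rho$.

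A term of $f$ of width $\sigma$ is at most $2$ on $[t,2t]$, so its integral there is at most $2\sqrt\pi\sigma$. The terms of width at most $t/(MN)$ therefore sum to at most $2\sqrt\pi/M$ at some $x\in[t,2t]$. By (3.2), the sum of the other terms changes by at most $24e/M$ between $-x$ and $x$.

It follows that $d\le2\varepsilon+70/M<d$, a contradiction. Hence $M\delta(M^2N)^k>\rho$. ∎

With two widths, the size must thus grow at least like $\delta^{-1/2}$, however well the switches are located.

## 6. Discussion and concluding remarks

For scalar piecewise constant controls, in the regime $D\asymp L$, the leading term of the least size depends only on how many one-sided values are saturated and how many are interior. It is attained by placing Gaussians along two rays at each switch, with centers at a distance from the switch proportional to their widths.

These results concern representation. The lower bounds apply to every algorithm whose output satisfies Definition 2.1. The constructions use the exact switching times, and we do not show that the nonlinear program of [1] finds their coefficients. For arbitrary signed Gaussian sums, Remark 4.2 gives the upper bound $(4/\pi^2+o(1))LD$ per switch. We do not know whether it is sharp in that larger class, because our lower bounds rely on positivity.
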